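\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\title{On $\rho$-mixing of the absolute increments of the solution\\ to the stochastic heat equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The time increments of the stochastic heat equation on the real line, with additive white noise and zero initial condition, are not strongly mixing. We prove that the summands of their spatially averaged power variations of order $p\ge2$ are nevertheless $\rho$-mixing, even in the interlaced sense, if the observation sites are at least one diffusion length apart. The coefficient at lag $u$ is $\mathcal O(u^{-1/2})$, uniformly in the numbers of times and sites. It has exact order $u^{-2}$ when these numbers and the spacing are large compared with $u$. We also show that the absolute value of a stationary Gaussian field is interlaced $\rho$-mixing whenever the covariances are absolutely summable and the reciprocal spectral density is integrable. This includes fractional Gaussian noise with Hurst index below $1/2$.
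\end{abstract}

\section{Introduction and main results}

Statistical inference for stochastic partial differential equations from high-frequency data relies on limit theorems for sums of dependent increments. For the stochastic heat equation these have been obtained from Gaussian chaos techniques by Cialenco and Huang \cite{CH}, from a martingale approximation by Chong \cite{Chong} and from the theory of Gaussian quadratic forms by Hildebrandt and Trabs \cite{HT}. Bibinger and Trabs \cite{BT19,BT20} argue by weak dependence. They point to Utev's central limit theorem for $\rho$-mixing arrays \cite{Utev}, but verify a weaker condition from Peligrad and Utev \cite{PU}, which concerns only the exponentials of two block sums. We ask whether the array in \cite{BT19} is in fact $\rho$-mixing.

A function of a Gaussian sequence is usually shown to be mixing by showing that the Gaussian sequence is. Criteria for the latter go back to Kolmogorov and Rozanov \cite{KR} and Helson and Sarason \cite{HS}, see \cite[Sec.~7]{Bradley} for a survey and \cite[Sec.~20]{Zhao} for recent work on interlaced mixing. This route is closed here. By self-similarity, the correlation between two block sums of increments does not change when the blocks and the gap between them are dilated together. For powers of non-mixing Gaussian sequences, the closest results we know are negative. Rosenblatt \cite{Rosenblatt} showed that the square of a Gaussian sequence with sufficiently long memory is not strongly mixing, and Bai and Taqqu \cite{BaiTaqqu} showed that a function of a long-memory Gaussian sequence may fail to be strongly mixing even if it is short-range dependent. This note shows that for the heat equation, and for a large class of other Gaussian models, discarding the signs creates mixing.

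As in \cite{BT19}, let $X$ be the mild solution of
\begin{equation}\label{eq:heat}
\partial_tX_t(x)=\frac{\vartheta}{2}\partial_{xx}X_t(x)+\sigma\dot W(t,x),\qquad X_0=0,\qquad t>0,\ x\in\R,
\end{equation}
where $\dot W$ is space-time white noise and $\vartheta,\sigma>0$. It is observed at times $i\Delta_n$, $i=0,\dots,n$, and at sites $x_1<\dots<x_m$ with minimal distance $\delta_m$. We measure this distance in diffusion lengths,
\[
d:=\frac{\delta_m}{\sqrt{\vartheta\Delta_n/2}},\qquad d:=\infty\ \text{ if }m=1 .
\]
With $\Delta_iX(x):=X_{i\Delta_n}(x)-X_{(i-1)\Delta_n}(x)$, the spatially averaged power variation of order $p$ is a multiple of $U_1+\dots+U_n$, where
\[
U_i:=\sum_{k=1}^m|\Delta_iX(x_k)|^p .
\]
The triangular array in \cite{BT19} consists of the centred and rescaled $U_i$, and the assumption made there is $d\to\infty$. We write $\Delta X$ and $|\Delta X|$ for the sequences of the vectors $(\Delta_iX(x_k))_{k\le m}$ and $(|\Delta_iX(x_k)|)_{k\le m}$, $i=1,\dots,n$.

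The maximal correlation $\rho(Y,Y')$ of two random elements is the supremum of the correlations between square-integrable functions of $Y$ and of $Y'$. For a sequence $Y=(Y_i)$, with $Y_A:=(Y_i)_{i\in A}$, the \emph{$\rho$-mixing} and \emph{interlaced $\rho$-mixing coefficients} at lag $u\in\N$ are
\[
\rho(u;Y):=\sup_b\rho\big((Y_i)_{i\le b},(Y_i)_{i\ge b+u}\big)\quad\le\quad\rho^*(u;Y):=\sup_{\dist(A,B)\ge u}\rho(Y_A,Y_B).
\]

\begin{theorem}\label{thm:main}
Consider \eqref{eq:heat} and assume $d\ge1$.
\begin{enumerate}
\item[(i)] For every real $p\ge2$ there are constants $c_p,C_p>0$, depending only on $p$, such that for all $n,m,u$
\begin{equation}\label{eq:main}
\rho^*(u;U)\le C_p\min\Big\{\frac1{\sqrt u}+\frac1d,\frac m{\sqrt u}\Big\}\Big(\frac1m+\frac1{u^{3/2}}\Big)\le\frac{3C_p}{\sqrt u},
\end{equation}
and $\rho(u;U)\ge c_pu^{-2}$ if $3u\le n$. In particular, both coefficients are of exact order $u^{-2}$ for $u\le\min\{n/3,m^{2/3},d^2\}$.
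\item[(ii)] If $n\le Ld^3$ for some $L>0$, which is no restriction for $m=1$, then
\[
\rho^*(u;|\Delta X|)\le C_L\min\{u^{-1/2}+d^{-1},\,u^{-1/3}\}
\]
with $C_L$ depending only on $L$. The same bound then holds for $\rho^*(u;U)$ and every $p>0$.
\item[(iii)] There is an absolute constant $c>0$ such that $\rho(u;\Delta X)$, and also the strong mixing coefficient of $\Delta X$ at lag $u$, is at least $c$ whenever $3u\le n$. For every fixed $u$ we have $\rho^*(u;\Delta X)\to1$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

For $p\ge2$, Utev's condition $\sum_j\sup_n\rho(2^j;U)<\infty$ thus holds throughout the regime of \cite{BT19}, whatever the time horizon and the number of sites. The decay $u^{-1/4}$ obtained there for exponentials of block sums improves to $u^{-1/2}$ for all square-integrable functionals. Limit theorems for mixing arrays now apply without further Gaussian computations. For instance, let $\zeta_{n,i}$ be any centred function of $U_i$, such that $\Var(\sum_i\zeta_{n,i})=1$, $\sup_n\sum_i\Var(\zeta_{n,i})<\infty$ and the Lindeberg condition holds. Then $\sum_i\zeta_{n,i}$ is asymptotically standard normal by \cite[Thm.~2.1]{Peligrad}. Two questions are not settled by Theorem~\ref{thm:main}: the exact rate for fixed $m$, which lies between $u^{-2}$ and $u^{-1/2}$, and powers $p<2$ when $m\ge2$ and $n/d^3$ is unbounded.

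The argument for (ii) does not depend on the heat equation and gives the following dimension-free inequality. Here $|Z_A|:=(|Z_\alpha|)_{\alpha\in A}$, and $\|\cdot\|$ is the spectral norm.

\begin{theorem}\label{thm:general}
Let $Z$ be a centred Gaussian vector with invertible covariance matrix $C$, such that $\|C\|\le M$ and $(C^{-1})_{\alpha\alpha}\le M$ for all $\alpha$. There is a constant $K_M$, depending only on $M$, such that for all disjoint index sets $A,B$
\[
\rho(|Z_A|,|Z_B|)\le K_M\max\Big\{\max_{\alpha\in A}\sum_{\beta\in B}|C_{\alpha\beta}|,\ \max_{\beta\in B}\sum_{\alpha\in A}|C_{\alpha\beta}|\Big\}.
\]
\end{theorem}

Under the stronger assumption $\|C^{-1}\|\le M$, such a bound holds for $Z$ itself by \cite{KR}. Theorem~\ref{thm:general} only requires that each single coordinate has conditional variance at least $1/M$ given the others. In the stationary case this allows the spectral density to have zeros.

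\begin{corollary}\label{cor:stat}
Let $Z$ be a centred stationary Gaussian field on $\mathbb Z^D$ with absolutely summable covariances $c(r)$ and spectral density $f$ such that $1/f$ is integrable. Then
\[
\rho^*(u;|Z|)=\mathcal O\Big(\sum_{|r|\ge u}|c(r)|\Big).
\]
In particular, $\rho^*(u;|Z|)=\mathcal O(u^{2H-1})$ for fractional Gaussian noise with Hurst index $H\in(0,1/2)$.
\end{corollary}

The dependence between distant increments is carried by slowly varying linear statistics of unusually small variance. A shift of small Euclidean norm can change such a statistic by a whole standard deviation. We show that the absolute values can hardly detect such a shift, and then convert this bound on a Fisher information into a bound on the maximal correlation.

\section{Maximal correlations of absolute increments}

We write $a\lesssim b$ if $a\le Cb$ with a constant depending at most on $p$, $L$ and $M$. From now on $|v|$ is the Euclidean norm of a vector, except in the arguments of $\rho$ and $\rho^*$. For a finitely supported $v$ we put $Z(v):=\sum_\alpha v_\alpha Z_\alpha$.

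Let $(Z_A,Z_B)$ be a centred non-degenerate Gaussian vector with cross-covariance matrix $C_{AB}$. Choose canonical variables, that is, orthonormal bases $(\xi_j)$ and $(\eta_j)$ of the linear spans of $Z_A$ and $Z_B$ with $\E[\xi_j\eta_l]=t_j\one_{\{j=l\}}$ and $0\le t_j<1$. Unmatched basis elements get $t_j=0$. For $Y=\sum_jy_j\eta_j$ define
\begin{equation}\label{eq:tauchi}
\tau(Y):=\sum_j\frac{t_jy_j^2}{1-t_j},\qquad
\chi(Y):=\sum_j\frac{t_j^2y_j^2}{1-t_j^2}=\sup_{a,b}\frac{\Cov(Z(a),Y)^2}{\Var(Z(a+b))},
\end{equation}
where $a\neq0$ is supported in $A$ and $b$ in $B$. The last identity follows by minimising the denominator over $b$ first. Both $\sqrt\tau$ and $\sqrt\chi$ are seminorms. Since $t/(1-t)\le t+2t^2/(1-t^2)$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:interp}
\tau(Y)\le\sqrt{\Var(Y)\chi(Y)}+2\chi(Y).
\end{equation}
We define $\tau$ and $\chi$ symmetrically on the span of $Z_A$ and set $\tau_{AB}:=\max_{\alpha\in A\cup B}\tau(Z_\alpha)$. This number can be small even if the largest $t_j$ is close to one.

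For the heat equation, scaling allows us to assume $\Delta_n=\sigma=1$ and $\vartheta=2$, with sites at minimal distance $d$. We then put $Z_{i,k}:=\Delta_iX(x_k)$ for all $i\in\N$, write coefficient vectors as $v=(v_i)_{i\in\N}$ with $v_i\in\R^m$, and identify a set $A$ of times with $A\times\{1,\dots,m\}$. The estimates we need for this model are collected in the next result, which is proved in Section~\ref{sec:proofs}.

\begin{proposition}\label{prop:cov}
Let $d\ge1$.
\begin{enumerate}
\item[(a)] We have $-\Cov(Z_{i,k},Z_{j,k})\gtrsim|i-j|^{-3/2}$ for $i\ne j$, and for every finitely supported $v$
\[
\sum_{0<j-i\le4d^2}\frac{|v_i-v_j|^2}{(j-i)^{3/2}}\lesssim\Var(Z(v))\lesssim|v|^2 .
\]
\item[(b)] If $v_i=0$ for $i>n$, then $\max_i|v_i|^2\lesssim(1+n/d^3)\Var(Z(v))$.
\item[(c)] If $A,B\subseteq\N$ are finite and $\dist(A,B)\ge u$, then $\|C_{AB}\|\lesssim\min\{u^{-1/2}+d^{-1},mu^{-1/2}\}$.
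\item[(d)] If moreover $u\ge4$ and $A,B$ are unions of intervals with at least $u/8$ points each, then $\tau_{AB}\lesssim u^{-3/2}$.
\end{enumerate}
\end{proposition}

Let $N$ be a centred Gaussian vector and $\mathcal C$ a class of compactly supported $C^2$ functions. We say that $(\mathcal C,N)$ satisfies the \emph{information bound} with constants $K,\kappa$ if there is a stochastic matrix $(\pi_{\alpha\beta})$ such that, for all $F\in\mathcal C$ and all vectors $s,h$,
\begin{equation}\label{eq:info}
\big(\E\langle h,\nabla F(s+N)\rangle\big)^2\le K\,\E[F(s+N)^2]\sum_\alpha h_\alpha^2\Big(\kappa+\sum_\beta\pi_{\alpha\beta}\big(e^{Ks_\beta^2}-1\big)\Big).
\end{equation}
For unrestricted $F$, the best factor next to $\E[F(s+N)^2]$ is $\langle h,\Cov(N)^{-1}h\rangle$, which may be much larger than $|h|^2$. Some growth in $s$ has to be allowed, because the signs of $s+N$ are predictable when $s$ is large. The next proposition shows that this growth is harmless when $\tau_{AB}$ is small. We write $\preceq$ for the order of positive semi-definite matrices.

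\begin{proposition}\label{prop:dec}
Let $(Z_A,Z_B)$ be centred, Gaussian and non-degenerate. Suppose that $(\mathcal C_B,N)$ satisfies the information bound with constants $K,\kappa$ whenever
\begin{equation}\label{eq:N}
\tfrac14\Cov(Z_B\,|\,Z_A)\preceq\Cov(N)\preceq\Cov(Z_B),
\end{equation}
and that the same holds for a class $\mathcal C_A$ with $A$ and $B$ interchanged. If $40K\tau_{AB}\le1$, then for $F\in\mathcal C_A$ and $G\in\mathcal C_B$
\[
|\Cov(F(Z_A),G(Z_B))|\le K(\kappa+60K\tau_{AB})\,\|C_{AB}\|\,\|F(Z_A)\|_{L^2}\|G(Z_B)\|_{L^2}.
\]
\end{proposition}

\begin{proof}
We may assume $\tau:=\tau_{AB}>0$. Realise the canonical variables as
\[
\xi_j=\sqrt{t_j}\,\zeta_j+\sqrt{1-t_j}\,\xi_j',\qquad\eta_j=\sqrt{t_j}\,\zeta_j+\sqrt{1-t_j}\,\eta_j'
\]
with independent standard normal variables $\zeta_j,\xi'_j,\eta'_j$. Given $\zeta$, the vectors $Z_A$ and $Z_B$ are independent, and their conditional means $S_A$ and $S_B$ have cross-covariance $C_{AB}$. Write $\E[F(Z_A)|\zeta]=\Phi(S_A)$ and $\E[G(Z_B)|\zeta]=\Psi(S_B)$, where $\Phi$ and $\Psi$ are Gaussian convolutions of $F$ and $G$. With an independent copy $\tilde S_B$ of $S_B$, the Gaussian covariance identity \cite{HPS} reads
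\[
\Cov(F(Z_A),G(Z_B))=\int_0^1\E\big\langle\nabla\Phi(S_A),C_{AB}\nabla\Psi(rS_B+\sqrt{1-r^2}\,\tilde S_B)\big\rangle\,dr .
\]
By the Cauchy--Schwarz inequality and symmetry, it suffices to prove for $V=V(\zeta):=\nabla\Psi(S_B)=\E[\nabla G(Z_B)|\zeta]$ that
\begin{equation}\label{eq:grad}
\E|V|^2\le K(\kappa+60K\tau)\,\E[G(Z_B)^2].
\end{equation}

Put $r_j^2:=2/(3-t_j)$. Splitting $\eta_j'$ into two independent parts, we can write
\[
\eta_j=\sqrt{t_j(3-t_j)/2}\;\zeta_j'+\sqrt{(1-t_j)(1-t_j/2)}\;\eta_j''',\qquad\zeta_j':=r_j\zeta_j+\sqrt{1-r_j^2}\,\eta_j'',
\]
with independent standard normal vectors $\zeta,\eta'',\eta'''$. Accordingly $Z_B=S+N$, where $S$ is linear in $\zeta'$ and $N$ is independent of $(\zeta,\zeta')$. Since $(1-t)(1-t/2)\ge(1-t^2)/4$, the vector $N$ satisfies \eqref{eq:N}. Let $\hat V:=\E[V|\zeta']$. Then $\E|V|^2=\E\langle V,\nabla G(S+N)\rangle=\E\langle\hat V,\nabla G(S+N)\rangle$. We apply \eqref{eq:info} conditionally on $\zeta'$, with $s=S$ and $h=\hat V$, and obtain by the Cauchy--Schwarz inequality
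\begin{equation}\label{eq:weights}
(\E|V|^2)^2\le K\,\E[G(Z_B)^2]\sum_\alpha\Big(\kappa\,\E[V_\alpha^2]+\sum_\beta\pi_{\alpha\beta}\,\E\big[(e^{KS_\beta^2}-1)\hat V_\alpha^2\big]\Big).
\end{equation}

To remove the weights we use the shift argument behind the Harnack inequality for Mehler kernels, cf.\ \cite{Wang}. If $Z_\beta=\sum_jy_j\eta_j$, then $S_\beta=\langle b,\zeta'\rangle$ with $b_j^2=y_j^2t_j(3-t_j)/2$. Given $\zeta'=z$, the $\zeta_j$ are independent with laws $\mathcal N(r_jz_j,1-r_j^2)$. A change of the mean and the Cauchy--Schwarz inequality show for $\lambda\in\R$ that
\[
\hat V_\alpha(z+\lambda b)^2\le\exp\Big(\lambda^2\sum_j\frac{r_j^2b_j^2}{1-r_j^2}\Big)\E[V_\alpha^2\,|\,\zeta'=z].
\]
Moreover $\sum_jb_j^2/(1-r_j^2)=\sum_jy_j^2t_j(3-t_j)^2/(2(1-t_j))\le5\tau$. Hence
\[
\E\big[e^{\lambda S_\beta}\hat V_\alpha^2\big]=e^{\lambda^2|b|^2/2}\,\E\big[\hat V_\alpha(\zeta'+\lambda b)^2\big]\le e^{5\tau\lambda^2}\E[V_\alpha^2].
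\]
Integrating over $\lambda\sim\mathcal N(0,1/(20\tau))$ yields $\E[e^{S_\beta^2/(40\tau)}\hat V_\alpha^2]\le\sqrt2\,\E[V_\alpha^2]$. As $40K\tau\le1$, convexity gives $e^{Kx^2}-1\le40K\tau\,e^{x^2/(40\tau)}$. The last expectation in \eqref{eq:weights} is therefore at most $60K\tau\,\E[V_\alpha^2]$, and \eqref{eq:grad} follows.
\end{proof}

We have two ways of verifying \eqref{eq:info}. The first one flips single signs. The second one moves along the level sets of the $U_i$. It needs $m\ge2$, but no bound on the diagonal of the inverse covariance matrix, and it gains a factor $1/m$. Both lemmas are proved in Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:flip}
Let $N\sim\mathcal N(0,C)$ with $\|C\|\le M$ and $(C^{-1})_{\alpha\alpha}\le M$ for all $\alpha$. The $C_c^2$ functions which are even in every coordinate satisfy \eqref{eq:info} with $\kappa=1$ and $K$ depending only on $M$.
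\end{lemma}

\begin{lemma}\label{lem:sum}
Let $p\ge2$, $m\ge2$ and $\ell:=\lceil200p\rceil$, and let the finite set $B$ be partitioned into blocks of $\ell$ points. Let $N$ be a centred Gaussian vector in $(\R^m)^B$ with $M^{-1}\Pi\preceq\Cov(N)\preceq MI$, where $\Pi$ is the orthogonal projection onto
\[
\mathcal V:=\Big\{v\in(\R^m)^B:\ \sum_{j\in J}v_j=0\text{ for every block }J\Big\}.
\]
The functions $F(w)=f\big((\sum_k|w_{j,k}|^p)_{j\in B}\big)$, $f\in C_c^\infty(\R^B)$, satisfy \eqref{eq:info} with $\kappa=1/m$ and $K$ depending only on $p$ and $M$.
\end{lemma}

These two classes are dense in the spaces of square-integrable functions of the absolute values and of $(U_j)_{j\in B}$, respectively. Proposition~\ref{prop:dec} thus bounds the corresponding maximal correlations. We shall also use the identity
\begin{equation}\label{eq:diag}
(C^{-1})_{\alpha\alpha}=\sup_{v\ne0}\frac{v_\alpha^2}{\langle v,Cv\rangle}.
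\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Denote the maximum in the statement by $\eps$. Schur's test gives $\|C_{AB}\|\le\eps$. If $N$ satisfies \eqref{eq:N}, then by \eqref{eq:diag}
\begin{equation}\label{eq:lowerN}
\Var\langle b,N\rangle\ge\tfrac14\min_a\Var(Z(a+b))\ge\frac1{4M}\max_\beta b_\beta^2 .
\end{equation}
Hence Lemma~\ref{lem:flip} applies with $4M$ in place of $M$, and likewise on $A$. For $\beta\in B$ we have
\[
\Cov(Z(a),Z_\beta)^2\le\eps^2\max_\alpha a_\alpha^2\le M\eps^2\Var(Z(a+b)).
\]
By \eqref{eq:tauchi}, \eqref{eq:interp} and symmetry, $\tau_{AB}\le M\eps+2M\eps^2$. If $\eps$ is below a threshold depending on $M$, Proposition~\ref{prop:dec} gives the assertion. Otherwise it follows from $\rho\le1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:stat}]
By martingale convergence it suffices to consider finite index sets. Their covariance matrices have norm at most $\sum_r|c(r)|$. If $\hat v$ is the Fourier series with coefficients $v$, then, with respect to normalised Lebesgue measure on the torus,
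\[
v_\alpha^2\le\Big(\int|\hat v|\Big)^2\le\int|\hat v|^2f\int\frac1f=\Var(Z(v))\int\frac1f .
\]
By \eqref{eq:diag}, Theorem~\ref{thm:general} applies. For fractional Gaussian noise with $H<1/2$ we have $|c(r)|\asymp|r|^{2H-2}$ and $f(\lambda)\asymp|\lambda|^{1-2H}$ on $[-\pi,\pi]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bounds.} We may assume $u<n$, as the coefficients vanish otherwise. By enlarging the constants we may also assume that $u$ exceeds any fixed number depending on $p$ or $L$. Let $\ell$ be as in Lemma~\ref{lem:sum} for (i), and $\ell=1$ for (ii). Partition $\N$ into consecutive cells of length $\ell\lfloor u/(4\ell)\rfloor\in[u/8,u/4]$. Given $A,B\subseteq\{1,\dots,n\}$ at distance at least $u$, we replace each set by the union of the cells it meets. This can only increase the maximal correlations. The new sets lie in $\{1,\dots,2n\}$ and have distance at least $u/2$. Proposition~\ref{prop:cov} shows that $(Z_A,Z_B)$ is non-degenerate and that
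\[
\|C_{AB}\|\lesssim\min\{u^{-1/2}+d^{-1},mu^{-1/2}\},\qquad\tau_{AB}\lesssim u^{-3/2}.
\]
In particular, the smallness condition of Proposition~\ref{prop:dec} holds for large $u$.

If $n\le Ld^3$, Proposition~\ref{prop:cov}(a),(b) and \eqref{eq:lowerN} show that Lemma~\ref{lem:flip} applies to every $N$ in \eqref{eq:N}, with $M$ depending only on $L$. Proposition~\ref{prop:dec} gives $\rho(|Z_A|,|Z_B|)\lesssim u^{-1/2}+d^{-1}$. Since $d^{-1}\le(L/u)^{1/3}$, this proves (ii), and also \eqref{eq:main} for $m=1$.

For $m\ge2$, divide the cells into blocks of $\ell$ consecutive times. By Proposition~\ref{prop:cov}(a), every $N$ in \eqref{eq:N} satisfies $\|\Cov(N)\|\lesssim1$ and
\[
\Var\langle b,N\rangle\ge\tfrac14\min_a\Var(Z(a+b))\gtrsim\sum_{i,i+1\in B}|b_{i+1}-b_i|^2\gtrsim|\Pi b|^2 .
\]
Lemma~\ref{lem:sum} and Proposition~\ref{prop:dec} yield the first inequality in \eqref{eq:main}. The second one follows from $d\ge1$.

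\emph{Lower bound in (i).} All $Z_\alpha$ have variance of order one by Proposition~\ref{prop:cov}(a). The Hermite expansion of $|x|^p$ contains only even orders and has a non-zero term of order two. Therefore $\Cov(|Z_\alpha|^p,|Z_\beta|^p)\asymp\Cov(Z_\alpha,Z_\beta)^2$. Put $F:=\sum_{i\le u}U_i$ and $G:=\sum_{2u<i\le3u}U_i$. As the covariance matrix of $Z$ has bounded spectral norm, $\Var(F)+\Var(G)\lesssim mu$. The pairs of increments at a common site give $\Cov(F,G)\gtrsim mu^2u^{-3}$. The correlation is thus at least of order $u^{-2}$.

\emph{Proof of (iii).} It suffices to consider one site $x$, so let $m=1$. The covariance of $X_t(x)$ and $X_s(x)$ is proportional to $\sqrt{t+s}-\sqrt{|t-s|}$. Hence the law of $u^{-1/4}(X_u(x),X_{3u}(x)-X_{2u}(x))$ does not depend on $u$, and its covariance is proportional to $3-\sqrt2-\sqrt3\ne0$. This proves the first claim. Next take $2R$ intervals of length $R\ge u$, starting at time one and separated by gaps of length $u$, and assign them alternately to $A$ and $B$. By Proposition~\ref{prop:cov}(a), $\Var(Z(\one_A))\gtrsim R\cdot R^2R^{-3/2}=R^{3/2}$. On the other hand, $Z(\one_A+\one_B)$ is the value of $X$ at a time of order $R^2$, minus the increments in the gaps, so its variance is $\lesssim R+Ru$. Consequently
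\[
1-\rho(Z_A,Z_B)\le\frac{\Var(Z(\one_A+\one_B))}{\Var(Z(\one_A))+\Var(Z(\one_B))}\lesssim\frac u{\sqrt R},
\]
and $R$ can be taken arbitrarily large as $n\to\infty$.
\end{proof}

\section{Remaining proofs}\label{sec:proofs}

Both lemmas use the $L^2$ bound for the Gaussian divergence \cite[Prop.~1.3.1]{Nualart}. If $\xi$ is a standard Gaussian vector in a Euclidean space, $F\in C_c^1$, and the vector field $v$ and its weak derivative are square-integrable under the law of $\xi$, then
\begin{equation}\label{eq:div}
\big(\E\langle v(\xi),\nabla F(\xi)\rangle\big)^2\le\E[F(\xi)^2]\;\E\big[|v(\xi)|^2+\|\nabla v(\xi)\|_{\HS}^2\big].
\end{equation}

\subsection{Proof of Proposition~\ref{prop:cov}}

We start from the Fourier representation
\[
\Cov(X_t(x),X_s(y))=\frac1{2\pi}\int_\R\frac{e^{-\omega^2|t-s|}-e^{-\omega^2(t+s)}}{2\omega^2}\,e^{\mathrm i\omega(x-y)}\,d\omega .
\]
For $r\ge1$ define
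\[
g_r(\omega):=\frac{(1-e^{-\omega^2})^2e^{-(r-1)\omega^2}}{2\omega^2},\qquad\bar g_r(\omega):=\sum_{l\ge r}g_l(\omega)=\frac12\int_{r-1}^re^{-s\omega^2}ds .
\]
Taking increments in $t$ and $s$ turns the fraction in the integrand into the matrix with entries
\[
2\bar g_1\one_{\{i=j\}}-g_{|i-j|}\one_{\{i\ne j\}}-g_{i+j-1},\qquad i,j\in\N .
\]
Its rows sum to zero. Its off-diagonal entries are $-w_{ij}$, where $w_{ij}:=g_{|i-j|}+g_{i+j-1}$ lies between $g_{|i-j|}$ and $2g_{|i-j|}$. With $\hat v_i(\omega):=\sum_kv_{i,k}e^{\mathrm i\omega x_k}$ we conclude that
\begin{equation}\label{eq:form}
\Var(Z(v))=\frac1{2\pi}\int_\R\sum_{1\le i<j}w_{ij}(\omega)\,|\hat v_i(\omega)-\hat v_j(\omega)|^2\,d\omega .
\end{equation}
The mean value theorem of Montgomery and Vaughan \cite{MV} states that, for $d$-separated frequencies $x_k$, every interval $I$ and $z\in\R^m$,
\begin{equation}\label{eq:MV}
\Big|\int_I|\hat z(\omega)|^2d\omega-|I|\,|z|^2\Big|\le\frac{2\pi}d|z|^2 .
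\end{equation}
The superlevel sets of $\bar g_r$ are intervals, $\bar g_r\le1/2$ and $\int\bar g_r\lesssim r^{-1/2}$. Applying either \eqref{eq:MV} to these intervals or the bound $|\hat z|^2\le m|z|^2$, we find
\begin{equation}\label{eq:tail}
\int_\R\bar g_r|\hat z|^2\lesssim\min\{r^{-1/2}+d^{-1},mr^{-1/2}\}\,|z|^2 .
\end{equation}

(a) The integrand in \eqref{eq:form} is at most $8\bar g_1\sum_i|\hat v_i|^2$, so \eqref{eq:tail} gives the upper bound. On $I=[r^{-1/2},(2+4\pi)r^{-1/2}]$ we have $g_r\gtrsim1/r$. This proves the bound for the covariances. If $r\le4d^2$, then $|I|-2\pi/d\ge r^{-1/2}$, and \eqref{eq:MV} yields $\int g_r|\hat z|^2\gtrsim r^{-3/2}|z|^2$. The lower bound follows from \eqref{eq:form}.

(b) Let $\lambda_*$ be the largest power of two not exceeding $d^2$, with $\lambda_*=\infty$ for $m=1$. Starting from $I_0=\{i\}$, take consecutive intervals $I_0,I_1,\dots$ of lengths $\lambda_r=\min\{2^r,\lambda_*\}$, and stop at the first one which lies beyond $n$. The averages $\bar v_r$ of $v$ over $I_r$ satisfy
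\[
|\bar v_r-\bar v_{r+1}|^2\lesssim\lambda_r^{-1/2}\sum_{j\in I_r,\,l\in I_{r+1}}\frac{|v_j-v_l|^2}{(l-j)^{3/2}},
\]
and $l-j\le3\lambda_r\le4d^2$ in this sum. The first average is $v_i$ and the last is zero. Since $\sum_r\lambda_r^{-1/2}\lesssim1+n/d^3$, the claim follows from (a) and the Cauchy--Schwarz inequality.

(c) For each $\omega$, the row and column sums of $(w_{ij})_{i\in A,j\in B}$ are at most $4\bar g_u$. For $a,b$ supported in $A,B$, Schur's test gives
\[
|\Cov(Z(a),Z(b))|\lesssim\int_\R\bar g_u\Big(\sum_i|\hat a_i|^2\Big)^{1/2}\Big(\sum_j|\hat b_j|^2\Big)^{1/2},
\]
and we conclude with the Cauchy--Schwarz inequality and \eqref{eq:tail}.

(d) Let $v=a+b$ with $a,b$ supported in $A,B$. We first show for $i\in B$ and $\nu\in\{0,1\}$ that
\begin{equation}\label{eq:gap}
\Big(\int_\R\omega^{2\nu}\sum_{j\in A}w_{ij}|\hat v_j|\,d\omega\Big)^2\lesssim u^{-3/2-2\nu}\Var(Z(v)).
\end{equation}
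Let $j_0$ be a point of $A$ nearest to $i$, and consider the $\lfloor u/2\rfloor$ times $l$ between $i$ and $j_0$ with $u/2\le|l-j_0|<u$. They belong neither to $A$ nor to $B$, so $v_l=0$. For $j\in A$ we have $|l-j|\le|i-j|+|i-l|$ and $|i-j|-|i-l|\ge u/2$. As $g_r$ is a decreasing geometric sequence in $r$,
\[
\sum_{j\in A}\frac{g_{|i-j|}^2}{g_{|l-j|}}\le\sum_{j\in A}g_{|i-j|-|i-l|}\le2\bar g_{\lceil u/2\rceil}.
\]
Furthermore $\int\omega^{4\nu}\bar g_{\lceil u/2\rceil}\lesssim u^{-1/2-2\nu}$ for $u\ge4$. By the Cauchy--Schwarz inequality, the left-hand side of \eqref{eq:gap} is therefore bounded by a constant times
\[
u^{-1/2-2\nu}\int_\R\sum_{j\in A}g_{|l-j|}\,|\hat v_j-\hat v_l|^2\,d\omega .
\]
Different $l$ involve different terms of \eqref{eq:form}, so averaging over $l$ proves \eqref{eq:gap}.

For $i,i+1\in B$ and $j\in A$ we have $|w_{i+1,j}-w_{ij}|\le\omega^2(w_{ij}+w_{i+1,j})$. Hence \eqref{eq:tauchi} and \eqref{eq:gap} imply, for times in $B$,
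\begin{equation}\label{eq:chi}
\chi(Z_{i,k})\lesssim u^{-3/2},\qquad\chi(Z_{i+1,k}-Z_{i,k})\lesssim u^{-7/2}.
\end{equation}
Fix $i\in B$ and $k$, and let $\lambda_0$ be the largest power of two not exceeding $\max\{1,u/16\}$. The set $B$ contains an interval of $\lambda_0$ points with endpoint $i$. For $\lambda\le\lambda_0$ let $Y_\lambda$ be the average of $Z_{j,k}$ over the $\lambda$ points $j$ of this interval nearest to $i$. Since $\E(X_t(x)-X_s(x))^2\lesssim|t-s|^{1/2}$, we have $\Var(Y_\lambda)\lesssim\lambda^{-3/2}$. By \eqref{eq:chi}, $\chi(Y_{\lambda_0})\lesssim u^{-3/2}$ and $\chi(Y_\lambda-Y_{2\lambda})\lesssim\lambda^2u^{-7/2}$ for $2\lambda\le\lambda_0$. Now \eqref{eq:interp} gives
\[
\tau(Y_{\lambda_0})\lesssim u^{-3/2},\qquad\tau(Y_\lambda-Y_{2\lambda})\lesssim(\lambda/u)^{1/4}u^{-3/2}.
\]
As $Z_{i,k}=Y_1$ and $\sqrt\tau$ is a seminorm, summing over dyadic $\lambda$ yields $\tau(Z_{i,k})\lesssim u^{-3/2}$. The same argument applies to $A$.\qed

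\subsection{Proof of Lemma~\ref{lem:flip}}

Let $W:=s+N$ have density $q$, and put $Q:=C^{-1}$ and $Y:=QN$, so that $\partial_\alpha q(W)=-Y_\alpha q(W)$. We have $\Var(Y_\alpha)=Q_{\alpha\alpha}\le M$ and $1/M\le C_{\alpha\alpha}\le M$. Fix $\alpha$ and let $\partial_z$ be the derivative in the direction $z:=Ce_\alpha/C_{\alpha\alpha}$. Our aim is to replace $\partial_\alpha F$ by a multiple of $\partial_zF$ under the expectation.

Let $R$ change the sign of coordinate $\alpha$. From $F\circ R=F$ and $z_\alpha=1$ we obtain
\[
2\,\partial_\alpha F(w)=(\partial_zF)(w)-(\partial_zF)(Rw).
\]
The likelihood ratio of the reflection is
\[
\Lambda:=q(RW)/q(W)=\exp\big(2W_\alpha Y_\alpha-2Q_{\alpha\alpha}W_\alpha^2\big).
\]
It need not be square-integrable, so we localise. Fix a smooth even function $\psi_0$ with $\one_{[-1,1]}\le\psi_0\le\one_{[-2,2]}$ and set $\psi:=\psi_0/\E[\psi_0(W_\alpha)]$. The substitution $w\mapsto Rw$ gives
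\begin{equation}\label{eq:flip1}
\E[\psi(W_\alpha)\,\partial_\alpha F(W)]=\tfrac12\,\E[\psi(W_\alpha)(1-\Lambda)\,\partial_zF(W)].
\end{equation}
For the remaining part, let $q_\alpha$ be the density of $W_\alpha$ and let
\[
\varphi(x):=\frac1{q_\alpha(x)}\int_x^\infty(1-\psi(y))\,q_\alpha(y)\,dy
\]
be the solution of Stein's equation for the centred function $1-\psi$. The vector $W-W_\alpha z$ is independent of $W_\alpha$. Integrating by parts, first along $z$ and then along $e_\alpha$, we get
\begin{align}
\E[(1-\psi(W_\alpha))\,\partial_\alpha F(W)]&=\E[\varphi(W_\alpha)\,\partial_z\partial_\alpha F(W)]\nonumber\\
&=\E\big[(\varphi(W_\alpha)Y_\alpha-\varphi'(W_\alpha))\,\partial_zF(W)\big].\label{eq:flip2}
\end{align}
The sum of \eqref{eq:flip1} and \eqref{eq:flip2} is
\[
\E[\partial_\alpha F(W)]=\E\big[b_\alpha\,(C\nabla F(W))_\alpha\big],\qquad b_\alpha:=\frac{\frac12\psi(W_\alpha)(1-\Lambda)+\varphi(W_\alpha)Y_\alpha-\varphi'(W_\alpha)}{C_{\alpha\alpha}} .
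\]
We have $\|\psi\|_\infty+\|\psi'\|_\infty\lesssim e^{Ms_\alpha^2}$. By the standard estimates for Stein's equation \cite[Lem.~2.4]{CGS}, the functions $\varphi,\varphi',\varphi''$ are bounded by a constant times $\|1-\psi\|_\infty+\|\psi'\|_\infty$. As a function of $(W_\alpha,Y_\alpha)$, the variable $b_\alpha$ and its two partial derivatives are therefore $\lesssim e^{Ms_\alpha^2+5|Y_\alpha|}$ in absolute value.

Write $N=C^{1/2}\xi$ with $\xi$ standard Gaussian. Since $|\nabla_\xi W_\alpha|^2=C_{\alpha\alpha}$ and $|\nabla_\xi Y_\alpha|^2=Q_{\alpha\alpha}$, it follows that $\E[b_\alpha^2+|\nabla_\xi b_\alpha|^2]\lesssim e^{2Ms_\alpha^2}$. The vector field $v:=C^{1/2}(h_\alpha b_\alpha)_\alpha$ satisfies $\E\langle h,\nabla F(W)\rangle=\E\langle v,\nabla_\xi F(s+C^{1/2}\xi)\rangle$ and
\[
\E\big[|v|^2+\|\nabla_\xi v\|_{\HS}^2\big]\le\|C\|\sum_\alpha h_\alpha^2\,\E\big[b_\alpha^2+|\nabla_\xi b_\alpha|^2\big]\lesssim\sum_\alpha h_\alpha^2e^{2Ms_\alpha^2}.
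\]
Thus \eqref{eq:div} gives \eqref{eq:info} with $\kappa=1$ and the identity matrix $\pi$.\qed

\subsection{Proof of Lemma~\ref{lem:sum}}

By assumption, $W:=s+N$ can be written as $s+N'+M^{-1/2}\xi$, where $\xi$ is standard Gaussian on $\mathcal V$ and independent of $N'$. We shall replace $h$ by a random vector in $\mathcal V$ with the same effect on $F$, and then integrate by parts in $\xi$.

\emph{Construction of the vector field.} Consider one block, labelled $1,\dots,\ell$. Define
\[
a_j:=\big(\operatorname{sign}(W_{j,k})|W_{j,k}|^{p-1}\big)_{k\le m},\qquad D_j:=(p-1)\operatorname{diag}\big(|W_{j,k}|^{p-2}\big)_{k\le m},\qquad r_j:=\sqrt{1+|a_j|^2}.
\]
The gradient of $F$ with respect to $W_j$ is a multiple of $a_j$, and $D_j$ is the Jacobian of $a_j$. Let
\[
T_j:=\frac{I+a_ja_j^\top}{r_j^2},\qquad P_j:=I-T_j,\qquad P:=\sum_{j=1}^\ell P_j .
\]
Then $0\preceq P_j\preceq I$ and $P_ja_j=0$. We show below that $P$ is almost surely invertible. Put
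\[
y:=P^{-1}\sum_{i=1}^\ell T_ih_i,\qquad v_j:=T_jh_j-P_jy .
\]
By construction $\sum_jv_j=0$ and $\langle a_j,v_j\rangle=\langle a_j,h_j\rangle$. Doing this in each block, we obtain $v\in\mathcal V$ with
\begin{equation}\label{eq:same}
\langle h,\nabla F(W)\rangle=\langle v,\nabla F(W)\rangle ,
\end{equation}
and the part of $v$ in a block depends only on the part of $W$ in that block.

\emph{Pointwise bounds.} We continue in one block. Set $\gamma:=1+\max_j\sqrt m/r_j$. Since $p\ge2$, we have $\|D_j\|_{\HS}^2\lesssim m+|a_j|^2\le\gamma^2r_j^2$. For fixed $x\in\R^m$, the Jacobian of $W_j\mapsto T_jx$ is
\[
J_j(x)=r_j^{-2}\Big(\langle a_j,x\rangle D_j+a_j(D_jx)^\top-2(T_jx)(D_ja_j)^\top\Big).
\]
With $H_j(x):=|x|+|\langle a_j,x\rangle|+|D_jx|$ this gives
\[
|T_jx|\le H_j(x)/r_j,\qquad\|J_j(x)\|_{\HS}\lesssim\gamma\min\{H_j(x)/r_j,\,|x|\}.
\]
The Jacobian of $v_j$ with respect to $W_i$ equals $(\one_{\{i=j\}}I-P_jP^{-1})(J_i(h_i)+J_i(y))$. Using $1/r_j\le\gamma/\sqrt m$ and $\|P^{-1}\|\ge1/\ell$, we conclude that
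\begin{equation}\label{eq:pointwise}
|v|+\|\nabla v\|_{\HS}\lesssim\frac{\gamma^2\|P^{-1}\|^2}{\sqrt m}\sum_{j=1}^\ell H_j(h_j).
\end{equation}

To estimate $P^{-1}$, write $|a\wedge b|^2:=|a|^2|b|^2-\langle a,b\rangle^2=\sum_{k<l}(a_kb_l-a_lb_k)^2$. For a unit vector $x$ we have $\langle x,P_jx\rangle=|a_j\wedge x|^2/r_j^2$. Splitting $a_i$ and $a_j$ into their components along and orthogonal to $x$ shows that
\[
|a_i\wedge a_j|\le|a_i|\,|a_j\wedge x|+|a_j|\,|a_i\wedge x|\le2r_ir_j\langle x,Px\rangle^{1/2}.
\]
Let $\Theta$ be the average of $\Theta_{kl}:=\sum_{i<j}(a_{i,k}a_{j,l}-a_{i,l}a_{j,k})^2$ over the $\binom m2$ pairs $k<l$. Summing the squares of the last display over $i<j$ yields
\begin{equation}\label{eq:Pinv}
\|P^{-1}\|\lesssim\Theta^{-1}\big(\max_jr_j^2/m\big)^2 .
\end{equation}

\emph{Moment bounds.} The covariance matrix of any $\ell-1$ of the vectors $\xi_1,\dots,\xi_\ell$ dominates $I/\ell$. After conditioning on an independent Gaussian summand, the entries $W_{j,k}$ at these $\ell-1$ times are therefore independent with variance $1/(M\ell)$. The next two estimates are uniform in their conditional means.

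First, each entry exceeds one in absolute value with probability at least some $c>0$. Hence $r_j^2$ stochastically dominates $1+\mathrm{Bin}(m,c)$, and $\E[\gamma^{24}]\lesssim1$ by the Chernoff bound.

Second, $a_{j,k}$ falls into a given interval of length $2\sqrt t$ with probability $\lesssim t^{1/(2p-2)}$, because $W_{j,k}$ is a $1/(p-1)$-H\"older function of $a_{j,k}$. Distinguishing whether $|a_{1,k}|\le\sqrt t$ or not, we find
\[
\mathbb P\big(|a_{1,k}a_{2,l}-a_{1,l}a_{2,k}|\le t\big)\lesssim t^{1/(2p-2)} .
\]
There are $\lfloor(\ell-1)/2\rfloor\ge50(2p-2)$ disjoint pairs of times. By conditional independence, $\mathbb P(\Theta_{kl}\le t^2)\lesssim t^{50}$ for $t\le1$. Thus $\E[\Theta_{kl}^{-24}]\lesssim1$, and $\E[\Theta^{-24}]\lesssim1$ by Jensen's inequality. In particular, $P$ is almost surely invertible.

Let $\bar s$ be the average of $s_\beta^2+|s_\beta|^{96p}$ over the $\ell m$ coordinates $\beta$ of the block. Jensen's inequality gives $\E[(\max_jr_j^2/m)^{48}]\lesssim1+\bar s$. From \eqref{eq:Pinv} and H\"older's inequality we obtain
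\begin{equation}\label{eq:mom1}
\big\|\gamma^4\|P^{-1}\|^4\big\|_{L^2}\lesssim1+\bar s .
\end{equation}
We turn to $H_j(h_j)$. Minkowski's inequality shows $\|\,|D_jh_j|\,\|_{L^4}^2\lesssim(1+m\bar s)|h_j|^2$. The Gaussian Poincar\'e inequality in $L^4$ \cite{Pisier} and $\|\Cov(N)\|\le M$ give
\[
\|\langle a_j-\E a_j,h_j\rangle\|_{L^4}\lesssim\|\,|D_jh_j|\,\|_{L^4}.
\]
Finally, $\E a_{j,k}$ vanishes for $s_{j,k}=0$ by symmetry, so that $|\E a_{j,k}|\lesssim|s_{j,k}|+|s_{j,k}|^{p-1}$ and $|\E a_j|^2\lesssim m\bar s$. Altogether,
\begin{equation}\label{eq:mom2}
\|H_j(h_j)\|_{L^4}^2\lesssim(1+m\bar s)|h_j|^2 .
\end{equation}

\emph{Conclusion.} By \eqref{eq:pointwise}, \eqref{eq:mom1}, \eqref{eq:mom2} and Jensen's inequality for $\bar s^2$, the block contributes to $\E[|v|^2+\|\nabla v\|_{\HS}^2]$ at most a constant times
\[
(1+\bar s)\Big(\frac1m+\bar s\Big)\sum_{j=1}^\ell|h_j|^2\lesssim\Big(\frac1m+\frac1{\ell m}\sum_\beta\big(e^{s_\beta^2}-1\big)\Big)\sum_{j=1}^\ell|h_j|^2 .
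\]
Replacing $P^{-1}$ by $(P+\eps I)^{-1}$ gives $C^1$ fields which satisfy \eqref{eq:pointwise} and converge almost surely to $v$, together with their derivatives, as $\eps\downarrow0$. By dominated convergence, $v$ has the Sobolev regularity in $\xi$ required for \eqref{eq:div}, for almost every $N'$. We apply \eqref{eq:div} on $\mathcal V$ to \eqref{eq:same}, conditionally on $N'$, and then the Cauchy--Schwarz inequality. This proves \eqref{eq:info} with $\kappa=1/m$, where $\pi_{\alpha\cdot}$ is the uniform distribution on the coordinates of the block containing $\alpha$.\qed

\end{document}
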